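# A SHORT PROOF OF THE ERROR ESTIMATES FOR DUAL APPROXIMATIONS IN OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** For constrained control problems with linear dynamics, Hager and Ianculescu prove that a dual finite element scheme has $\mathscr L^2$ error $O(h)$ with linear elements and $O(h^{3/2})$ with quadratic elements. They assume that the solution and its multipliers are sufficiently regular and that a basic duality inequality holds. We obtain both estimates from one elementary construction. In the quadratic case, strict complementarity and finiteness of the number of contact intervals are no longer needed, and piecewise smoothness is relaxed to bounded variation. The duality inequality is also rederived from its original hypotheses, which include uniform convexity.

**Key words.** optimal control, state constraints, duality, finite elements, error estimates

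**1. Introduction.** When the differential equation in a control problem is dualized, an approximate solution is obtained by maximizing the dual functional over piecewise polynomials. The main results of Hager and Ianculescu [10, Thms. 10.1 and 10.2] bound the error in this procedure when state and control constraints are present. This note contains:

(1) A direct derivation of the inequality on which these bounds rest.

(2) A single short proof of both bounds, with fewer hypotheses for quadratic elements.

(3) A second order bound for piecewise smooth solutions on meshes fitted to the contact points and breakpoints.

The duality theory behind the scheme is due to Rockafellar [11]. Bosarge and Johnson [1] estimate the error for unconstrained quadratic problems. Hager [6], [8] treats constrained problems by discretizing a multiplier for every constraint, and in [7] he proves Lipschitz continuity of the multipliers. The scheme considered here, which discretizes only the multiplier $p$ of the differential equation, is analyzed in [9] for quadratic cost with control constraints, and in general in [10].

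State constraints are the source of the difficulty. If $\nu$ is their multiplier and $G$ is their gradient, then $p-G^T\nu$ typically has one more derivative than $p$ or $\nu$. Approximations to $p$ and $\nu$ must reproduce this cancellation, and the approximation to $\nu$ must be nondecreasing. In [10] both functions are interpolated by the same operator. The cancellation is then recovered from an estimate for the commutator of interpolation and multiplication by $G^T$ [10, Lemma 10.4]. Monotonicity requires a criterion for quadratic interpolants [10, Lemma 10.5], a strict complementarity hypothesis, a sufficiently fine mesh, and a reduction of the degree on exceptional intervals.

Our construction has two steps. We take $\nu_I$ to be the piecewise *linear* interpolant of $\nu$, even for quadratic elements. Then, in place of $p$, we interpolate

$$p-G^T(\nu-\nu_I).$$

Monotonicity and cancellation both hold by construction, and none of the devices just listed is needed.

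Two ingredients of § 4 come from [10] and are reproved: the expression for the residual in terms of the smoother variable, and the tangency argument for the complementarity term [10, (9.16) and Lemma 10.3]. Cell averages of a multiplier are also used with quadratic elements for the obstacle problem; see Gaddam and Gudi [5], who build on Brezzi, Hager and Raviart [2]. Drouet and Hild [4] remove assumptions on the contact set in the Signorini problem. Summing local oscillations is the idea behind the averaged moduli of Sendov and Popov [12], applied to control problems in [3].

**2. The method.** Let $\mathcal T=[0,1]$, let $\mathscr A$ be the space of absolutely continuous functions from $\mathcal T$ to $R^n$, and let $\mathscr Z$ consist of the pairs $\zeta=(\xi,v)$ with $\xi\in\mathscr A$ and $v:\mathcal T\to R^m$ summable. We write $|\cdot|$ for the Euclidean norm, $\langle g_1,g_2\rangle=\int_{\mathcal T}g_1\cdot g_2\,dt$, and $\|g\|^2=\langle g,g\rangle$. Set

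$$M\zeta=\xi'-A\xi-Bv,\qquad E\zeta=(\xi(0),\xi(1)),\qquad C(\zeta)=e(E\zeta)+\int_{\mathcal T}f(\zeta(t),t)\,dt,$$

where the matrix $A(t)$ is summable and $B(t)$ is essentially bounded. The functions $e$ and $f$ have values in $R\cup\{\infty\}$, and the value $\infty$ encodes the constraints. For each $\zeta\in\mathscr Z$, the integrand is assumed measurable and bounded below by a summable function.

The control problem is to minimize $C(\zeta)$ subject to $M\zeta=0$, and its dual functional is

$$L(\pi)=\inf\{C(\zeta)+\langle\pi,M\zeta\rangle:\zeta\in\mathscr Z\}.$$

Throughout, $(p,z)$ with $p\in\mathscr A$ and $z=(x,u)\in\mathscr Z$ is an *optimal pair*, meaning that $Mz=0$ and $L(p)=C(z)<\infty$. For $\pi\in\mathscr A$, integration by parts gives

$$\langle\pi,M\zeta\rangle=-a(\pi)\cdot E\zeta-\langle Q\pi,\zeta\rangle,\tag{2.1}$$

where $a(\pi)=(\pi(0),-\pi(1))$ and $Q\pi=(\pi'+A^T\pi,\,B^T\pi)$.

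Consider a mesh $0=t_0<\cdots<t_N=1$ with largest spacing $h$, and let $V_h^k\subset\mathscr A$ be the continuous piecewise polynomials of degree at most $k$. Given a trial set $\mathscr S_h\subset\mathscr A$, let $p_h$ maximize $L$ over $\mathscr S_h$. The *primal approximation* $z_h$ is a measurable function such that $z_h(t)$ minimizes $f(w,t)-Qp_h(t)\cdot w$ over $w\in R^{n+m}$ for almost every $t$. As in [10, §§ 9–10], $p_h$ and $z_h$ are taken as given.

The state constraint is $K(\xi(t),t)\le0$, where $K:R^n\times\mathcal T\to R^s$ and $\nabla_xK$ are continuous. Vector inequalities and monotonicity are understood componentwise. Put

$$\kappa(t)=K(x(t),t),\qquad G(t)=\nabla_xK(x(t),t).$$

A nondecreasing $\nu:\mathcal T\to R^s$ is a *multiplier* if, as in [10, (5.4)],

$$C(\zeta)+\langle p,M\zeta\rangle+\int_{\mathcal T}K(\xi(t),t)\cdot d\nu(t)\ge L(p)\qquad\forall\zeta=(\xi,v)\in\mathscr Z.\tag{2.2}$$

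We consider multipliers that are Lipschitz continuous on $(0,1)$; jumps at $0$ and $1$ are allowed.

**3. Fundamental inequalities.** Call $(p_I,\nu_I)$ a *comparison pair* if $p_I\in\mathscr S_h$ equals $p$ at $0$ and $1$, and $\nu_I:\mathcal T\to R^s$ is absolutely continuous and nondecreasing. With $\delta p=p-p_I$ and $\delta\nu=\nu-\nu_I$, its *residual* is

$$\rho=(\delta p'-G^T\delta\nu'+A^T\delta p,\ B^T\delta p).$$

The error estimates start from the statement that, for a fixed $\alpha>0$ and every comparison pair,

$$\alpha\|z-z_h\|^2\le L(p)-L(p_h)\le\frac1{4\alpha}\|\rho\|^2-\langle\nu_I',\kappa\rangle.\tag{3.1}$$

This is [10, (9.15)] with the residual [10, (9.16)]. It is a hypothesis of Theorems 10.1 and 10.2 of [10], so a reader concerned only with those theorems may pass to § 4. To keep the note self-contained, we derive (3.1) from the assumptions used for that purpose in [10, § 9].

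POINTWISE REPRESENTATION ASSUMPTION. *Let $H(a,q,\zeta)=C(\zeta)-a\cdot E\zeta-\langle q,\zeta\rangle$. For all $a\in R^{2n}$ and all $q=(q_1,q_2):\mathcal T\to R^n\times R^m$ with $q_1$ summable and $q_2$ essentially bounded,*

$$\inf_{\zeta\in\mathscr Z}H(a,q,\zeta)=\inf_{b\in R^{2n}}\{e(b)-a\cdot b\}+\int_{\mathcal T}\inf_{w\in R^{n+m}}\{f(w,t)-q(t)\cdot w\}\,dt,$$

*the integrand being measurable.*

CONVEXITY ASSUMPTION. *For each $t$, the function $f(\cdot,t)-\alpha|\cdot|^2$ and the components of $K(\cdot,t)$ are convex, and $K(w_1,t)\le0$ whenever $f((w_1,w_2),t)<\infty$.*

STATIONARITY ASSUMPTION. *With $q_0=Qp-(G^T\nu',0)$, there is $a_0\in R^{2n}$ such that $z$ minimizes $H(a_0,q_0,\cdot)$ over $\mathscr Z$.*

The uniform convexity condition [10, (9.1)] implies our condition on $f(\cdot,t)-\alpha|\cdot|^2$, since it supplies a subgradient at each point of the convex domain. Stationarity is [10, (8.4)] integrated by parts, with the choice $\omega'=-G^T\nu'$ made in [10, (9.16)].

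PROPOSITION 3.1. *These three assumptions imply* (3.1).

*Proof.* Define the gaps

$$d(a)=\sup_b\{e(Ez)-e(Ez+b)+a\cdot b\},\qquad D(\lambda,t)=\sup_w\{f(z(t),t)-f(z(t)+w,t)+\lambda\cdot w\}.$$

Both are nonnegative, and the pointwise representation reads

$$H(a,q,z)-\inf_{\mathscr Z}H(a,q,\cdot)=d(a)+\int_{\mathcal T}D(q(t),t)\,dt.\tag{3.2}$$

Since $Mz=0$ and $C(z)=L(p)$, relations (2.1) and (3.2) yield

$$L(p)-L(\pi)=d(a(\pi))+\int_{\mathcal T}D(Q\pi(t),t)\,dt\qquad\forall\pi\in\mathscr A.\tag{3.3}$$

If $g-\alpha|\cdot|^2$ is convex and $g$ has a finite minimum at $w_0$, then

$$g(w_0+w)\ge g(w_0)+\alpha|w|^2.\tag{3.4}$$

Indeed, $g(w_0)\le g(w_0+\tau w)\le(1-\tau)g(w_0)+\tau g(w_0+w)-\alpha\tau(1-\tau)|w|^2$ for $0<\tau<1$; subtract $g(w_0)$, divide by $\tau$, and let $\tau\downarrow0$. By (3.4) and the definition of $z_h$, we have $D(Qp_h(t),t)\ge\alpha|z(t)-z_h(t)|^2$. Thus (3.3) gives the first inequality in (3.1).

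For the second, (3.2) and stationarity show that $D(q_0(t),t)=0$ almost everywhere. Fix such a $t$ and omit it from the notation. By (3.4),

$$f(z)-f(z+w)+q_0\cdot w\le-\alpha|w|^2.$$

If $w=(w_1,w_2)$ and $f(z+w)<\infty$, then $\kappa+Gw_1\le K(x+w_1)\le0$, so $\nu_I'\cdot Gw_1\le-\nu_I'\cdot\kappa$. Because $Qp_I=q_0-\rho+(G^T\nu_I',0)$, it follows that

$$D(Qp_I)\le\sup_w\{-\alpha|w|^2-\rho\cdot w\}-\nu_I'\cdot\kappa=\frac{|\rho|^2}{4\alpha}-\nu_I'\cdot\kappa.$$

Also $d(a(p_I))=d(a(p))=0$, by (3.3) with $\pi=p$. Now apply (3.3) with $\pi=p_I$ and use $L(p_h)\ge L(p_I)$. □

**4. Error estimates.** Let $W^{k,\infty}$ denote the functions on $(0,1)$ whose derivative of order $k-1$ is Lipschitz continuous. A derivative is said to have bounded variation if it agrees almost everywhere with a function of bounded variation. Below, $c$ is a generic constant independent of the mesh, and

$$r=p-G^T\nu.$$

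THEOREM 4.1. *Let $(p,z)$ be an optimal pair, let $\nu$ be a multiplier, and assume* (3.1) *together with the conditions*

(i) *$r,\,G,\,\kappa\in W^{2,\infty}$ and $\nu\in W^{1,\infty}$;*

(ii) *$\kappa\le0$ and $A\in\mathscr L^2$.*

*If $V_h^1\subset\mathscr S_h$, then*

$$\alpha\|z-z_h\|^2\le L(p)-L(p_h)\le ch^2.$$

THEOREM 4.2. *Add to the hypotheses of Theorem* 4.1 *the condition*

(iii) *$r''$, $G''$ and $\nu'$ have bounded variation, and $A\in\mathscr L^\infty$.*

*If $V_h^2\subset\mathscr S_h$, then*

$$\alpha\|z-z_h\|^2\le L(p)-L(p_h)\le ch^3.$$

Theorem 4.1 contains [10, Thm. 10.1]. In [10, Thm. 10.2], conditions (i) and (ii) hold, $A\in\mathscr L^\infty$, and $r''$, $G''$, $\nu'$ are piecewise Lipschitz with finitely many pieces, so (iii) holds too. That theorem further requires each set $\{t:\kappa_i(t)<0\}$ to be a finite union of intervals, with $\nu_i'$ bounded away from zero on its complement. Theorem 4.2 omits both requirements.

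We prove the two theorems together. The letter $J$ denotes an open mesh interval, $\mu(J)$ is its length, and $|g|_J$ is the essential supremum of $|g|$ on $J$.

*Proof.* Taking $\zeta=z$ in (2.2) gives $\int\kappa\cdot d\nu\ge0$. Since $\kappa\le0$ and $\nu$ is nondecreasing,

$$\kappa_i\nu_i'=0\quad\text{almost everywhere},\qquad i=1,\dots,s.\tag{4.1}$$

We make no further use of (2.2), so we redefine $\nu(0)$ and $\nu(1)$ by continuity. This does not affect (3.1).

*The comparison pair.* Let $\nu_I$ be the continuous piecewise linear interpolant of $\nu$. It is nondecreasing, and on each $J$ its derivative is the mean of $\nu'$. Set

$$y=r+G^T\nu_I=p-G^T\delta\nu.$$

Then $y=p$ at the mesh points, and on each $J$ the derivative $y'$ is Lipschitz continuous with

$$y''=r''+(G'')^T\nu_I+2(G')^T\nu_I'.\tag{4.2}$$

Let $p_I$ be the continuous piecewise polynomial that equals $y$ at the mesh points and satisfies, on each $J$,

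$$p_I''=0\quad\text{(Theorem 4.1)},\qquad p_I''=\frac1{\mu(J)}\int_Jy''\,dt\quad\text{(Theorem 4.2)}.$$

In either case $(p_I,\nu_I)$ is a comparison pair. Define

$$\varepsilon=y-p_I,\qquad\theta_J=|\varepsilon''|_J+|\delta\nu'|_J.$$

The functions $\nu_I$ and $\nu_I'$ inherit the bounds on $\nu$ and $\nu'$, so (i) and (4.2) give $\theta_J\le c$.

*The residual.* Since $\delta p=\varepsilon+G^T\delta\nu$,

$$\rho=(\varepsilon'+(G')^T\delta\nu+A^T\delta p,\ B^T\delta p).$$

Both $\varepsilon$ and $\delta\nu$ vanish at the ends of $J$; in particular, $\varepsilon'$ has mean zero on $J$. As $h\le1$, each of $|\varepsilon'|_J$, $|\varepsilon|_J$ and $|\delta\nu|_J$ is therefore at most $h\theta_J$. Consequently,

$$|\rho|\le c(1+|A|)\,h\theta_J\quad\text{almost everywhere on }J.\tag{4.3}$$

*The complementarity term.* Fix $i$. If $\kappa_i<0$ throughout $J$, then $\nu_i$ is constant on $J$ by (4.1), and $(\nu_I')_i=0$ there. Otherwise $\kappa_i$ has a zero in $J$. This zero is an interior maximum, so $\kappa_i'$ also vanishes there, and $|\kappa_i|_J\le ch^2$. By (4.1), $-(\nu_I')_i\kappa_i=\delta\nu_i'\,\kappa_i\le ch^2\theta_J$. Summing over $i$,

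$$-\nu_I'\cdot\kappa\le ch^2\theta_J\quad\text{almost everywhere on }J.\tag{4.4}$$

*Summation.* Insert (4.3) and (4.4) in (3.1) and use $\theta_J^2\le c\theta_J$ to obtain

$$L(p)-L(p_h)\le ch^2\sum_J\theta_J\int_J(1+|A|^2)\,dt.\tag{4.5}$$

Since $\theta_J\le c$ and $A\in\mathscr L^2$, Theorem 4.1 follows.

For Theorem 4.2, each integral in (4.5) is at most $ch$, so it suffices to show that $\sum_J\theta_J\le c$. Let $\operatorname{osc}_Jg$ be the essential supremum of $|g(t)-g(\tau)|$ over $t,\tau\in J$. On $J$, the functions $\varepsilon''$ and $\delta\nu'$ are the deviations of $y''$ and $\nu'$ from their means. In (4.2), $\nu_I'$ is constant on $J$, while $\nu_I$ and $G'$ are Lipschitz continuous uniformly in the mesh. Hence

$$\theta_J\le\operatorname{osc}_Jy''+\operatorname{osc}_J\nu'\le c\,\bigl(\mu(J)+\operatorname{osc}_Jr''+\operatorname{osc}_JG''+\operatorname{osc}_J\nu'\bigr).\tag{4.6}$$

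The oscillations of a function over disjoint intervals sum to at most its total variation. Thus (iii) gives $\sum_J\theta_J\le c$. □

*Remark.* Quadratic interpolation of $\nu$ can destroy monotonicity however fine the mesh. For example, the quadratic matching $t^3$ at $0$, $h/2$ and $h$ is $\frac32ht^2-\frac12h^2t$, which decreases near $0$. Strict complementarity is used in [10] to exclude this behavior. Linear interpolation of $\nu$ is accurate enough because, with our choice of $p_I$, the derivative $\delta\nu'$ survives only in (4.4), where it is multiplied by a factor of size $h^2$.

The same comparison pair gives a better rate on fitted meshes. This rate is observed numerically in [10, § 11]; for the scheme that discretizes every multiplier, see [6].

COROLLARY 4.3. *Under the hypotheses of Theorem* 4.2*, including $V_h^2\subset\mathscr S_h$, consider a family of meshes such that on every mesh interval $J$:*

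(a) *$r''$, $G''$ and $\nu'$ are Lipschitz continuous, with a constant independent of $J$ and the mesh;*

(b) *each $\kappa_i$ is either identically zero or everywhere negative.*

*Then $\alpha\|z-z_h\|^2\le L(p)-L(p_h)\le ch^4$.*

*Proof.* By (a) and (4.6), $\theta_J\le ch$, so (4.3) gives $\|\rho\|\le ch^2$. By (b) and (4.1), $\nu_I'\cdot\kappa=0$ almost everywhere. Apply (3.1). □
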